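\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\s}{\text{s}}
\newcommand{\Le}{L_\text{e}}
\newcommand{\LLip}{L_\text{Lip}}
\newcommand{\Tb}{T_\text{b}}
\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}
\newcommand{\gap}{\vspace{0.1in}}

\newtheorem{mytheo}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf A One-Identity Proof of the Complete Set of Biased
Quadratic Constraints for Two-Copy Lipschitz Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shortens the theory behind the two-copy Lipschitz bounds of
Biert\"umpfel, Hu, and Seiler. Their completeness theorem describes all
biased quadratic constraints (QCs) for the repeated ReLU by copositivity
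conditions. We read both directions of this theorem from a single
identity, in a proof of four sentences. Their linear matrix inequality
(LMI) for the Lipschitz constant of a neural network (NN) already has a
one-step proof, which we include but do not improve. We do add a
converse: for feedforward ReLU networks the LMI certifies every number
above the true Lipschitz constant, and one copositivity condition is
enough for this purpose. Three small examples mark the limits of the
arguments.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a short proof of the completeness theorem for biased
quadratic constraints (QCs) on the repeated ReLU. QCs let one replace the
activations of a neural network (NN) by quadratic inequalities, so that a
property of the NN follows from a linear matrix inequality (LMI).
LipSDP~\cite{lipsdp} obtains Lipschitz bounds in this way from QCs on
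increments. Biased QCs also have constant and linear terms. They are used
for safety verification in~\cite{fmp} and for local Lipschitz bounds
in~\cite{ebihara}. Noori, Hu, Dullerud, and Seiler~\cite{noori} found all
unbiased QCs for ReLU by splitting its domain into orthants.

Biert\"umpfel, Hu, and Seiler~\cite{bhs} recently applied biased QCs to
two copies of a NN, and proved two new theorems. The completeness theorem
\cite[Thm.~2]{bhs} characterizes the biased QCs for ReLU. The analysis
theorem \cite[Thm.~3]{bhs} turns any biased QC into a sufficient condition
for a Lipschitz bound. The first has the longer proof, and we know of no
other proof of it. That proof follows \cite[Thm.~1]{noori} and treats the
two directions separately. One direction builds a sign matrix by cases.
The other argues by contraposition: it picks a violating vector, perturbs
it, rescales it, and maps it back to the graph of ReLU.

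We make three contributions. First, we prove the completeness theorem, at
full strength, from one identity (Section~\ref{sec:complete}). The proof
has one displayed equation in place of nine and quotes no lemma. It needs
no cases, no contraposition, and no violating vector. The gain is in
length and logical structure, while the ingredients are known: the
orthants come from~\cite{noori}, and the passage to a closed cone is
standard homogenization~\cite{sturm}. Both are present in~\cite{bhs}.
Second, we shorten the comparison with LipSDP in \cite[Prop.~1]{bhs}
(Section~\ref{sec:lmi}). That section also proves the analysis theorem.
Its original proof is a single S-procedure step, and we have not found a
simpler one. Third, we prove a converse of the analysis theorem for
feedforward ReLU networks (Section~\ref{sec:converse}). The converse is
not used in the other proofs.

\gap
\paragraph*{Notation}
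We write $\Sy^n$ for the real symmetric $n\times n$ matrices and
$\D^n_{\pm1}$ for the diagonal matrices with diagonal entries $\pm1$. A
matrix $M\in\Sy^n$ is copositive if $x^\top Mx\ge0$ for every $x$ in the
nonnegative orthant $\R^n_{\ge0}$. Vector inequalities and the absolute
value $|\cdot|$ act entrywise. The symbol $\|\cdot\|$ stands for the
Euclidean norm and its induced matrix norm. A tuple such as $(t,v,w)$ is
a stacked column vector, and $\mathbf{1}$ is the vector of ones.

\section{Problem Formulation}\label{sec:problem}

We adopt the setting of~\cite{bhs}. Let $\Phi:\R^m\to\R^m$ apply a scalar
activation $\phi$ to each entry. The NN is the linear fractional
transformation (LFT)
\begin{equation}\label{eq:lft}
\begin{aligned}
y&=G_{11}+G_{12}u+G_{13}w,\\
v&=G_{21}+G_{22}u+G_{23}w,\\
w&=\Phi(v),
\end{aligned}
\end{equation}
with input $u\in\R^{n_u}$, output $y\in\R^{n_y}$, and bias vectors
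$G_{11}$ and $G_{21}$. It is \emph{well-posed} if every $u$ determines
exactly one solution, and we then write $y=f(u)$. It is
\emph{feedforward} if $G_{23}$ is strictly lower triangular. A feedforward
NN is well-posed, by forward substitution.

\gap
\begin{defn}
A number $\gamma\ge0$ is a Lipschitz bound for $f$ if
$\|f(\bar u)-f(\hat u)\|\le\gamma\|\bar u-\hat u\|$ for all inputs
$\bar u,\hat u$. The least Lipschitz bound is the Lipschitz constant
$L^\star$.
\end{defn}

\section{Background}\label{sec:back}

This section collects the definitions from~\cite{bhs} that are needed to
state the results.

\subsection{Quadratic Constraints}

\begin{defn}
The function $\Phi$ satisfies the biased QC defined by $M\in\Sy^{2m+1}$ if
\begin{equation}\label{eq:q}
q_M(v):=\bmtx 1\\v\\\Phi(v)\emtx^\top M\bmtx 1\\v\\\Phi(v)\emtx\ge0
\quad\forall v\in\R^m.
\end{equation}
It satisfies the incremental QC defined by $M\in\Sy^{2m}$ if the quadratic
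form of $M$ is nonnegative at
$(\bar v-\hat v,\,\Phi(\bar v)-\Phi(\hat v))$ for all
$\bar v,\hat v\in\R^m$.
\end{defn}
\gap

For $M\in\Sy^{2m+1}$ and $D\in\D^m_{\pm1}$, set
\begin{equation}\label{eq:MD}
M_D:=L_D^\top ML_D,\qquad
L_D:=\bmtx 1&0\\0&D\\0&\frac12(I+D)\emtx .
\end{equation}

\subsection{The Two-Copy LMI}

Take two copies of \eqref{eq:lft}, marked by bars and hats. Write
$u^\s=(\bar u,\hat u)$ and $\Delta u=\bar u-\hat u$, and likewise for the
other signals. Let $\Phi^\s$ apply $\phi$ to $2m$ entries. Then
\begin{equation}\label{eq:stack}
\begin{aligned}
\Delta y&=G_{12}^\s u^\s+G_{13}^\s w^\s,\\
v^\s&=G_{21}^\s+G_{22}^\s u^\s+G_{23}^\s w^\s,\\
w^\s&=\Phi^\s(v^\s).
\end{aligned}
\end{equation}
Here $G_{21}^\s=(G_{21},G_{21})$, while
$G_{1j}^\s=\bmtx G_{1j}&-G_{1j}\emtx$ and
$G_{2j}^\s=\text{blkdiag}(G_{2j},G_{2j})$ for $j=2,3$.

Define matrices $A$, $B$, $C$ by their action on an arbitrary vector
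$\xi=(t,u^\s,w^\s)\in\R^{1+2n_u+2m}$:
\begin{align*}
A\xi&=(t,\ tG_{21}^\s+G_{22}^\s u^\s+G_{23}^\s w^\s,\ w^\s),\\
B\xi&=\Delta u,\qquad C\xi=G_{12}\Delta u+G_{13}\Delta w.
\end{align*}
For $M\in\Sy^{4m+1}$, the two-copy LMI matrix is
\begin{equation}\label{eq:Le}
\Le(M,\gamma^2):=A^\top MA+C^\top C-\gamma^2B^\top B .
\end{equation}
For $M\in\Sy^{2m}$, the LipSDP matrix $\LLip(M,\gamma^2)$ is the symmetric
matrix of the following form in $(a,b)\in\R^{n_u+m}$:
\begin{multline}\label{eq:LLip}
\bmtx G_{22}a+G_{23}b\\b\emtx^\top M\bmtx G_{22}a+G_{23}b\\b\emtx\\
+\|G_{12}a+G_{13}b\|^2-\gamma^2\|a\|^2 .
\end{multline}

\section{Main Results}\label{sec:main}

\subsection{Motivation}

A biased QC says that one family of numbers is nonnegative, namely the
values of $q_M$. Copositivity of all $M_D$ says the same of a second
family. We index both by the same triples $(D,t,z)$, so that corresponding
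members differ by a positive factor. The two directions of the
completeness theorem then become one statement.

\subsection{Complete Set of Biased Quadratic Constraints}
\label{sec:complete}

\begin{mytheo}[{\cite[Thm.~2]{bhs}}]\label{thm:complete}
Let $\Phi:\R^m\to\R^m$ be the repeated ReLU and let $M\in\Sy^{2m+1}$. The
biased QC defined by $M$ holds for $\Phi$ if and only if $M_D$ is
copositive for every $D\in\D^m_{\pm1}$.
\end{mytheo}
\begin{proof}
Since $\Phi(v)=\frac12(|v|+v)$, we have $\Phi(Dz)=\frac12(I+D)z$ for
$z\ge0$. Hence, for all $D\in\D^m_{\pm1}$, $t>0$, and $z\in\R^m_{\ge0}$,
\begin{equation}\label{eq:identity}
\bmtx t\\tz\emtx^\top M_D\bmtx t\\tz\emtx=t^2\,q_M(Dz).
\end{equation}
The vectors $(t,tz)$ are dense in $\R^{m+1}_{\ge0}$, so the left side is
always nonnegative exactly when every $M_D$ is copositive. The vectors
$Dz$ fill $\R^m$, so the right side is always nonnegative exactly when
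\eqref{eq:q} holds.
\end{proof}

\subsection{Analysis Condition With Two Copies}\label{sec:lmi}

The two results in this subsection allow any activation $\phi$. The first
proof is the S-procedure argument of~\cite{bhs,lipsdp}.

\gap
\begin{mytheo}[{\cite[Thm.~3]{bhs}}]\label{thm:lmi}
Let the NN \eqref{eq:lft} be well-posed, and let $M\in\Sy^{4m+1}$ define a
biased QC that holds for $\Phi^\s$. Every $\gamma\ge0$ with
$\Le(M,\gamma^2)\preceq0$ is a Lipschitz bound for $f$.
\end{mytheo}
\begin{proof}
Given $\bar u$ and $\hat u$, solve \eqref{eq:stack} and put
$\xi=(1,u^\s,w^\s)$. Then $A\xi=(1,v^\s,\Phi^\s(v^\s))$. With $q_M$ formed
from $\Phi^\s$, this gives
\begin{equation}\label{eq:sproc}
\gamma^2\|\Delta u\|^2-\|\Delta y\|^2=q_M(v^\s)-\xi^\top\Le\,\xi\ge0,
\end{equation}
as required.
\end{proof}
\gap

Taking $\bar u=\hat u$ in \eqref{eq:sproc} gives
$\xi^\top\Le\xi=q_M(v^\s)\ge0$ with $\xi\ne0$. Thus $\Le\prec0$ is
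impossible for a valid multiplier, and the strict inequality in the
semidefinite program of \cite[Sec.~V-A]{bhs} should be read as
$\preceq$.

The next result says that every LipSDP certificate yields a two-copy
certificate. Its proof in~\cite{bhs} constructs an invertible change of
coordinates. Invertibility is not needed.

\gap
\begin{prop}[{\cite[Prop.~1]{bhs}}]\label{prop:compare}
Define $\Tb$ by $\Tb(t,v^\s,w^\s)=(\Delta v,\Delta w)$. If
$M\in\Sy^{2m}$ defines an incremental QC for $\Phi$, then
$\Tb^\top M\Tb$ defines a biased QC for $\Phi^\s$. In addition,
$\LLip(M,\gamma^2)\preceq0$ implies
$\Le(\Tb^\top M\Tb,\gamma^2)\preceq0$.
\end{prop}
\begin{proof}
The two QCs are the same inequality. Define $S$ by
$S\xi=(\Delta u,\Delta w)$. Since
$\Tb A\xi=(G_{22}\Delta u+G_{23}\Delta w,\,\Delta w)$, a comparison of
\eqref{eq:Le} with \eqref{eq:LLip} gives
$\Le(\Tb^\top M\Tb,\gamma^2)=S^\top\LLip(M,\gamma^2)S$.
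\end{proof}

\subsection{A Converse for Feedforward ReLU Networks}\label{sec:converse}

The complete set recovers $L^\star$ numerically in each example
of~\cite{bhs}. We now show that, with exact copositivity, the LMI loses
nothing on any feedforward ReLU network. The closest earlier result that
we know is that of Brown et al.~\cite{brown}. They give an exact completely
positive program for ReLU verification with a linear objective over a
bounded polytope; see Burer~\cite{burer} for the general theory. Our proof
places all constraint violations in one quadratic penalty, a device used
by Arima, Kim, and Kojima~\cite{arima}. Define the cone
\[
K:=\{(t,v^\s,w^\s):\ t\ge0,\ w^\s\ge v^\s,\ w^\s\ge0\}.
\]

\begin{mytheo}\label{thm:converse}
Let \eqref{eq:lft} be a feedforward ReLU network and let
$\gamma>L^\star$. There exist $M\in\Sy^{4m+1}$ and $\tau>0$ such that
$\Le(M,\gamma^2)\preceq0$ and
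\begin{equation}\label{eq:single}
x^\top Mx+\tau\,(w^\s)^\top(w^\s-v^\s)\ge0
\end{equation}
for all $x=(t,v^\s,w^\s)\in K$. Every $M$ that satisfies
\eqref{eq:single} on $K$ defines a biased QC for $\Phi^\s$.
\end{mytheo}
\begin{proof}
We drop the superscript on $u^\s,v^\s,w^\s$. The points
$(1,v,\Phi^\s(v))$ lie in $K$ and have $w^\top(w-v)=0$. This proves the
last claim.

Now take any $u$ and any $(1,v,w)\in K$, not necessarily solving
\eqref{eq:stack}. Put
\begin{align*}
r&:=v-G_{21}^\s-G_{22}^\s u-G_{23}^\s w,\\
e&:=w-\Phi^\s(v),\qquad \rho:=\|r\|^2+w^\top(w-v).
\end{align*}
The entry $e_i$ is the smaller of the nonnegative numbers $w_i$ and
$w_i-v_i$. Hence $\|e\|^2\le w^\top(w-v)$ and
$\|e\|+\|r\|\le\sqrt{2\rho}$.

Let $(v^\circ,w^\circ)$ solve \eqref{eq:stack} for the input $u$. We have
$v-v^\circ=r+G_{23}^\s(w-w^\circ)$, and the scalar ReLU is $1$-Lipschitz.
Therefore
\[
|w-w^\circ|\le|e|+|r|+|G_{23}^\s|\,|w-w^\circ|.
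\]
As $|G_{23}^\s|^m=0$, iteration gives $|w-w^\circ|\le N(|e|+|r|)$ with
$N=\sum_{k=0}^{m-1}|G_{23}^\s|^k$. Set $c=\sqrt2\,\|G_{13}^\s\|\|N\|$.
Since $G_{12}^\s u+G_{13}^\s w^\circ=f(\bar u)-f(\hat u)$, we obtain
\[
\|G_{12}^\s u+G_{13}^\s w\|\le L^\star\|\Delta u\|+c\sqrt\rho .
\]
Fix $\tau>0$ with $(L^\star/\gamma)^2+c^2/\tau\le1$. By Cauchy--Schwarz,
the square of the right side is at most $\gamma^2\|\Delta u\|^2+\tau\rho$.
Thus, with $x=(t,v,w)$, the quadratic form
\begin{multline*}
F(u,x):=\gamma^2\|\Delta u\|^2-\|G_{12}^\s u+G_{13}^\s w\|^2\\
+\tau\|v-tG_{21}^\s-G_{22}^\s u-G_{23}^\s w\|^2
\end{multline*}
satisfies
\begin{equation}\label{eq:F}
F(u,x)+\tau w^\top(w-v)\ge0
\end{equation}
for all $u$ and all $x\in K$ with $t=1$. Scaling and continuity extend
\eqref{eq:F} to all $x\in K$.

It remains to eliminate $u$. Write
$F=u^\top Hu+2u^\top Px+x^\top Rx$ with $H$ and $R$ symmetric. For
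$x\in K$, the function $F(\cdot,x)$ is bounded below by \eqref{eq:F}.
Hence $H\succeq0$ and $Px$ lies in the range of $H$. The cone $K$ spans
$\R^{4m+1}$, so the range condition holds for every $x$. With $H^\dagger$
the pseudoinverse, it follows that
\[
\min_uF(u,x)=x^\top Mx,\qquad M:=R-P^\top H^\dagger P,
\]
for every $x$. Minimizing \eqref{eq:F} over $u$ yields \eqref{eq:single}.
Finally, for any $\xi=(t,u,w)$, the last term of $F(u,A\xi)$ vanishes, so
\[
\xi^\top A^\top MA\xi\le F(u,A\xi)=\gamma^2\|B\xi\|^2-\|C\xi\|^2 .
\]
This is $\Le(M,\gamma^2)\preceq0$.
\end{proof}
\gap

In the coordinates $(t,w^\s-v^\s,w^\s)$, inequality \eqref{eq:single} is
one copositivity condition of size $4m+1$. It describes a subclass of the
multipliers of Ebihara et al.~\cite[Thm.~2]{ebihara}. By
Theorems~\ref{thm:lmi} and~\ref{thm:converse}, the infimum of the bounds
certified by this subclass is $L^\star$. The same then holds for the
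complete set, which is defined by $4^m$ conditions. We make no claim about
the semidefinite inner approximations of these sets that are used in
computation.

\section{Examples}\label{sec:examples}

The proof of Theorem~\ref{thm:complete} uses two facts: the orthants cover
$\R^m$, and the face $t=0$ is reached by a limit. The first two examples
rule out the natural ways of dropping either one. The third concerns the
hypothesis of Theorem~\ref{thm:converse}.

\subsection{Every Sign Pattern Is Needed}

Fix $D_0\in\D^m_{\pm1}$, and let $M$ be the matrix of the form
$\|w-\frac12(I-D_0)v-t\mathbf{1}\|^2-t^2$ in $(t,v,w)$. The form of $M_D$
at $(t,z)$ is
\[
\|\tfrac12(I+D_0D)z-t\mathbf{1}\|^2-t^2 .
\]
If $D\ne D_0$, then $I+D_0D$ has a zero row, so $M_D\succeq0$. If $D=D_0$,
the form equals $-1$ at $(1,\mathbf{1})$. Thus none of the $2^m$
conditions in Theorem~\ref{thm:complete} follows from the others.

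\subsection{No Fixed Combination Replaces the Limit}

Fix $D$ and a nonzero $z\ge0$. Suppose that finitely many points $v^j$ and
weights $\lambda_j\ge0$ satisfied
\[
\bmtx 0\\z\emtx^\top M_D\bmtx 0\\z\emtx=\sum_j\lambda_j\,q_M(v^j)
\quad\forall M\in\Sy^{2m+1}.
\]
The choice $M=\text{diag}(1,0,\dots,0)$ forces every $\lambda_j$ to be
zero. The choice $M=I$ makes the left side positive, a contradiction.

\subsection{Well-Posedness Does Not Give the Converse}

Consider the scalar ReLU network $v=-1+w$, $w=\phi(v)$, $y=w$. Its
equations reduce to $\min(v,0)=-1$. It is therefore well-posed, with
$f\equiv0$ and $L^\star=0$. Take $\xi$ with $t=0$, $u^\s=0$, and
$w^\s=(1,0)$. Then $B\xi=0$, $C\xi=1$, and $A\xi=L_I\,(0,1,0)$, where
$L_I$ is \eqref{eq:MD} for two neurons and $D=I$. By
Theorem~\ref{thm:complete}, every valid multiplier has
$\xi^\top\Le\xi\ge1$. Hence the LMI is infeasible for every $\gamma$.

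\section{Conclusion}

The identity \eqref{eq:identity} proves both directions of the
completeness theorem for biased ReLU QCs. The two-copy Lipschitz condition
and its comparison with LipSDP each take one further identity. For
feedforward ReLU networks the condition is exact, even with a single
copositivity constraint. We leave open the question of when its
semidefinite relaxations are also exact.

\begin{thebibliography}{9}

\bibitem{lipsdp}
M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas,
``Efficient and accurate estimation of Lipschitz constants for deep neural
networks,'' in \emph{Advances in Neural Information Processing Systems},
2019.

\bibitem{fmp}
M.~Fazlyab, M.~Morari, and G.~J. Pappas, ``Safety verification and
robustness analysis of neural networks via quadratic constraints and
semidefinite programming,'' \emph{IEEE Trans. Automat. Control}, vol.~67,
no.~1, 2022.

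\bibitem{ebihara}
Y.~Ebihara, X.~Dai, V.~Magron, D.~Peaucelle, and S.~Tarbouriech, ``Local
Lipschitz constant computation of ReLU-FNNs: Upper bound computation with
exactness verification,'' arXiv:2310.11104, 2023.

\bibitem{noori}
S.~Vahedi Noori, B.~Hu, G.~Dullerud, and P.~Seiler, ``A complete set of
quadratic constraints for repeated ReLU and generalizations,''
arXiv:2407.06888, 2024.

\bibitem{bhs}
F.~Biert\"umpfel, B.~Hu, and P.~Seiler, ``Lipschitz bounds for neural
networks using a two-copy linear fractional transformation,'' arXiv
preprint, October 2026.

\bibitem{sturm}
J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic functions,''
\emph{Math. Oper. Res.}, vol.~28, no.~2, pp.~246--267, 2003.

\bibitem{brown}
R.~Brown, E.~Schmerling, N.~Azizan, and M.~Pavone, ``A unified view of
SDP-based neural network verification through completely positive
programming,'' in \emph{Proc. AISTATS}, PMLR vol.~151, 2022.

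\bibitem{burer}
S.~Burer, ``On the copositive representation of binary and continuous
nonconvex quadratic programs,'' \emph{Math. Program.}, vol.~120,
pp.~479--495, 2009.

\bibitem{arima}
N.~Arima, S.~Kim, and M.~Kojima, ``Simplified copositive and Lagrangian
relaxations for linearly constrained quadratic optimization problems in
continuous and binary variables,'' Research Report B-469, Tokyo Institute
of Technology, 2012.

\end{thebibliography}
\end{document}
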